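# Optimal convergence factors of fixed-shift Newton-type algorithms for nonlinear eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a simple eigenpair $(\lambda,v)$ of $T(\mu)=A_0+\sum_{j=1}^m f_j(\mu)A_j$ can be computed from a good initial guess when only $T(\sigma)$ has been factorized. The dimension is unrestricted. We assume that, after a finite-rank change, $A_0+\sum z_jA_j$ is invertible on a rationally convex set $K\subset\mathbb C^m$, the closure of a bounded domain containing $f(\sigma)$ and $f(\lambda)$. We consider all methods that build a search space by products with the $A_j$, each followed by a solve with $T(\sigma)$. The optimal worst-case convergence factor per round of simultaneous solves is given exactly by the pluricomplex Green function of $K$ with pole at $f(\sigma)$. An inexact Newton method attains it without knowing $K$. Methods with one solve per step obey a second lower bound, given by the Green function with pole at $f(\lambda)$. For convex $K$, their optimal factor is the Lempert function. For nonconvex $K$, simultaneous solves can reduce the worst-case number of steps by an arbitrarily large factor, even for quadratic problems. This cannot happen for linear problems.

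**Key words.** nonlinear eigenvalue problems, inexact Newton-type algorithms, convergence factor, lower bounds, pluricomplex Green function

**AMS subject classifications.** 65F15, 65H17, 32U35, 32F45.

## 1. Introduction

Large nonlinear eigenvalue problems (NEPs) $T(\lambda)v=0$ occur in the study of damped structures, dispersive media and delay equations; see the survey [9]. They are usually given in the split form $T(\mu)=A_0+\sum_j f_j(\mu)A_j$. Often one can afford only one factorization $M=T(\sigma)$, or one preconditioner $M$. The available algorithms then include residual inverse iteration [19], the nonlinear and infinite Arnoldi methods [25, 13], and Newton-type methods with preconditioned inner solves.

Szyld and Xue [24] showed how the inner tolerances control the order of convergence of Newton-type methods. For a fixed shift, they extended Neumaier's estimate $\mathcal O(|\sigma-\lambda|)$ of the convergence factor to inexact residual inverse iteration. They also explained why ordinary inverse iteration with a fixed shift generally fails for NEPs. Their analysis leaves open the total work: *how many solves with $M$ does an eigenpair require, and which algorithm uses the fewest?*

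For linear problems the answer is classical. The best factor is given by the Green function of a region free of unwanted spectrum, and Krylov methods attain it [6]. General lower bounds for linear systems are given in [18, 5]. For NEPs, the results known to us concern individual algorithms. Residual inverse iteration and related quasi-Newton methods are analyzed in [12, 7, 11], and infinite GMRES in [10]. The recent analyses [15, 22] treat methods with many shifts.

In this paper we develop the counterpart of the linear theory. The relevant region lies in the space $\mathbb C^m$ of coefficients. Let $a=f(\sigma)$ and $b=f(\lambda)$ lie in a bounded domain whose closure $K$ is rationally convex. Suppose that $A_0+\sum z_jA_j$ is invertible on $K$ up to a finite-rank change. For the methods defined in Section 2.2, let $\rho_{\rm seq}$ be the optimal worst-case factor per solve, and $\rho_{\rm par}$ the optimal factor per round of simultaneous solves. Our main result, Theorem 4.4, is

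$$
\rho_{\rm par}=\gamma(a,b),\qquad \max\{\gamma(a,b),\gamma(b,a)\}\le\rho_{\rm seq}\le \ell(a,b).
$$

Here $\log\gamma(c,\cdot)$ is the pluricomplex Green function of $K$ with pole $c$, and $\ell$ is the Lempert function. All these quantities coincide for convex $K$. We do not determine $\rho_{\rm seq}$ for every nonconvex $K$.

The upper bounds build on two known ideas: multivariate Taylor recursions for parametric equations [3], and the acceleration of a series by an analytic change of the coefficients, as in the Eyre–Milton scheme [8, 17]. The lower bounds combine the approximation of Green functions by holomorphic functions [4, 20] with the matrix factorizations of Backelin and Herzog [1].

Section 2 fixes the classes of problems and methods. Section 3 gives the algorithms and their convergence, and Section 4 the lower bounds. Two quadratic examples are worked out in Section 5, and Section 6 concludes.

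## 2. Preliminaries

In this section, we describe the problems, the admissible methods, and the two functions from complex analysis that measure their speed.

### 2.1. Problem description

Fix a function $f=(f_1,\dots,f_m)$, analytic near $\lambda\in\mathbb C$, with $f'(\lambda)\ne0$. Put $b=f(\lambda)$. Fix also a point $a\ne b$ and a bounded domain $\Omega\subset\mathbb C^m$ containing $a$ and $b$, and let $K=\overline\Omega$.

For bounded operators $A_0,\dots,A_m$ on a complex Hilbert space $H$, define

$$
L(z)=A_0+\sum_{j=1}^m z_jA_j,\qquad T(\mu)=L(f(\mu)),\qquad M=L(a).
$$

A fixed shift corresponds to $a=f(\sigma)$. Any other preconditioner $M$ can be accommodated by adding the coefficient $A_{m+1}=M-A_0$, with $f_{m+1}=0$ and $a=e_{m+1}$. Given a normalization vector $u$, let

$$
F(x,\mu)=\begin{bmatrix}T(\mu)x\\ u^Hx-1\end{bmatrix},\qquad 
J(x,\mu)=\begin{bmatrix}T(\mu)&T'(\mu)x\\ u^H&0\end{bmatrix}.
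$$

**Definition 2.1.** The class $\mathcal P(K)$ consists of the problems $(A_0,\dots,A_m,u)$, on Hilbert spaces of finite or infinite dimension, such that:

1. $M$ is invertible;
2. $\lambda$ is a simple eigenvalue, that is, $F(v,\lambda)=0$ for some $v$, and $J_*=J(v,\lambda)$ is invertible;
3. there are finite-rank operators $E_j$ such that $\widetilde L(z)=L(z)+E_0+\sum_j z_jE_j$ is invertible for all $z\in K$.

For a linear problem, condition 3 allows finitely many eigenvalues in $K$ and keeps the rest of the spectrum outside. For a differential operator, it holds if one compact perturbation makes $L(z)$ coercive for all $z\in K$. No symmetry is assumed.

By the *data* of a problem we mean upper bounds for $\|A_j\|$, $\|E_j\|$, $\operatorname{rank}E_j$, $\|M^{-1}\|$, $\max_K\|\widetilde L^{-1}\|$, $\|u\|$, $\|v\|$ and $\|J_*^{-1}\|$. The constants in our upper bounds depend on the problem only through its data. They are therefore uniform over matrices of all sizes with common data.

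### 2.2. Sequential and parallel methods

A method starts from $(x^{(0)},\mu^{(0)})$ and $V_0=\operatorname{span}\{x^{(0)}\}$. In step $k+1$ it enlarges $V_k$ to $V_{k+1}$ by adding vectors of the form

$$
M^{-1}\sum_{j=0}^m A_jw_j,\qquad w_0,\dots,w_m\in V_k. \tag{2.1}
$$

A *sequential* method adds one vector per step, and a *parallel* method adds any finite number. After $k$ steps, the eigenvector approximation must lie in $V_k$. The $w_j$ and the approximate eigenpair may be chosen in any way, even with full knowledge of the solution.

Residual inverse iteration and the nonlinear and infinite Arnoldi methods are sequential in this sense. So are inexact inverse iteration, Rayleigh quotient iteration and Jacobi–Davidson with inner Krylov solvers preconditioned by $M$, if each application of $M^{-1}$ counts as a step. Further factorizations are excluded, as is expansion of the space by unpreconditioned products.

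A method *attains the factor* $\rho\in(0,1)$ if, for every problem in $\mathcal P(K)$ and every sufficiently accurate initial pair, it reduces the eigenpair error to $\varepsilon$ within

$$
(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)}\qquad(\varepsilon\to0)
$$

steps. Let $\rho_{\rm seq}$ and $\rho_{\rm par}$ be the infima of the factors attained by the two kinds of methods. Clearly $\rho_{\rm par}\le\rho_{\rm seq}$.

### 2.3. The Green function and the Lempert function

We refer to [14] for the facts in this subsection. Let $U$ be a bounded domain and $c\in U$. The pluricomplex Green function $g_U(c,\cdot)$ is the largest nonpositive plurisubharmonic function on $U$ that is at most $\log\|z-c\|+\mathcal O(1)$ near $c$. It increases when $U$ shrinks. For distinct $c,c'\in\Omega$, define

$$
\gamma(c,c')=\sup\{\exp g_U(c,c') : U\supset K \text{ a bounded domain}\}.
$$

Then $\|c-c'\|/\operatorname{diam}K\le\gamma(c,c')\le\exp g_\Omega(c,c')<1$. Let $h$ be bounded and holomorphic on a bounded domain $U\supset K$, and suppose that it vanishes to order at least $k$ at $c$. Comparing $k^{-1}\log(|h|/\sup|h|)$ with $g_U$ gives

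$$
|h(c')|\le\gamma(c,c')^k\sup_U|h|. \tag{2.2}
$$

For $m=1$ the Green function is symmetric in its two arguments. For $m\ge2$ it need not be [2].

Let $\mathbb D$ be the open unit disc. The Lempert function of $\Omega$ is the symmetric function

$$
\ell(a,b)=\inf\{\rho\in(0,1):\ \varphi(0)=a,\ \varphi(\rho)=b\ \text{ for some holomorphic }\varphi:\mathbb D\to\Omega\}.
$$

It is less than $1$ for every domain.

**Theorem 2.2** (Lempert [16]; see also [14]). *If $\Omega$ is convex, then $\ell(a,b)$ is the supremum of $|h(b)|$ over all holomorphic $h:\Omega\to\mathbb D$ with $h(a)=0$.*

Finally, $K$ is *rationally convex* if every point outside $K$ is a zero of a polynomial that has no zero on $K$. Planar compact sets, convex compact sets and polynomial polyhedra have this property. It is a natural assumption here, because a matrix pencil is singular exactly on the zero set of a polynomial.

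## 3. Variants of the inexact Newton method

In this section, we present two algorithms and bound their total number of steps. Rational convexity is not needed.

### 3.1. Inner solves by Taylor expansion

Given $(x,\mu)$ near $(v,\lambda)$, we connect the factorized operator to the Jacobian by the affine pencil

$$
G(z)=\begin{bmatrix}L(z)&\theta_\mu(z)T'(\mu)x\\ \theta_\mu(z)u^H&1-\theta_\mu(z)\end{bmatrix},
\qquad \theta_\mu(z)=\frac{(f(\mu)-a)^H(z-a)}{\|f(\mu)-a\|^2}.
$$

It satisfies $G(a)=\operatorname{diag}(M,1)$ and $G(f(\mu))=J(x,\mu)$. Write $G_j=\partial G/\partial z_j$ and $F=F(x,\mu)$.

The *parallel variant* uses the Taylor coefficients of $-G(z)^{-1}F$ at $a$, indexed by multi-indices $\alpha$:

$$
G(a)d_0=-F,\qquad G(a)d_\alpha=-\sum_{j:\,\alpha_j>0}G_jd_{\alpha-e_j}. \tag{3.1}
$$

The *sequential variant* takes as parameters a number $\rho\in(0,1)$ and a holomorphic map $\varphi:\mathbb D\to\mathbb C^m$ with $\varphi(0)=a$. It adjusts this disc to the current eigenvalue approximation:

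$$
\varphi_\mu(\zeta)=\varphi(\zeta)+\frac{\zeta}{\rho}\bigl(f(\mu)-\varphi(\rho)\bigr)
=a+\sum_{l\ge1}(\varphi_{1l},\dots,\varphi_{ml})\zeta^l .
$$

It then uses the Taylor coefficients of $-G(\varphi_\mu(\zeta))^{-1}F$ at $0$, indexed by integers $\alpha$:

$$
G(a)d_0=-F,\qquad G(a)d_\alpha=-\sum_{j=1}^mG_j\sum_{l=1}^{\alpha}\varphi_{jl}\,d_{\alpha-l}. \tag{3.2}
$$

**Algorithm 3.1. Inexact Newton method with Taylor inner solves**

Choose $(x^{(0)},\mu^{(0)})$. For $i=0,1,2,\dots$, with $F$, $J$ and $G$ formed at $(x^{(i)},\mu^{(i)})$:

1. Compute $r_i=\|F\|$, and stop if it is small enough. Otherwise set $k_i=\lceil\sqrt{\log(1/r_i)}\,\rceil$.
2. Compute $d_\alpha$ for $|\alpha|<k_i$ from (3.1) or (3.2).
3. Find $d\in\operatorname{span}\{d_\alpha\}$ minimizing $\|F+Jd\|$.
4. Set $(x^{(i+1)},\mu^{(i+1)})=(x^{(i)},\mu^{(i)})+d$.

The $H$-component of each $d_\alpha$ has the form (2.1), and coefficients of equal degree can be computed simultaneously. Outer iteration $i$ therefore takes $k_i$ parallel or sequential steps, respectively.

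### 3.2. Local convergence

For the parallel variant, put $\varrho=\gamma(a,b)$. For the sequential variant, assume that $\varphi_\lambda(\mathbb D)\subset K$ and put $\varrho=\rho$. Write $d_\alpha=-D_\alpha F$, where $D_\alpha$ is the Taylor coefficient of the operator function $G^{-1}$ or $(G\circ\varphi_\mu)^{-1}$. Let $e=(x-v,\mu-\lambda)$.

**Lemma 3.2.** *There are constants $C,\Gamma\ge1$ such that, for every $k\ge1$, there exist scalars $c_\alpha$ with*

$$
\Bigl\|I-J(x,\mu)\sum_{|\alpha|<k}c_\alpha D_\alpha\Bigr\|\le C\varrho^k+\Gamma^k\|e\|
$$

*for all $(x,\mu)$ in a neighborhood of $(v,\lambda)$ that is independent of $k$.*

*Proof.* We begin with the parallel variant. A star marks quantities formed at $(v,\lambda)$.

We first remove the singularities of $G_*^{-1}$. The pencil $\widetilde G=\operatorname{diag}(\widetilde L,1)$ has a uniformly bounded inverse on an $\eta$-neighborhood $U$ of $K$, where $\eta>0$ is determined by the data. The range of $G_*(z)-\widetilde G(z)$ lies in a fixed finite-dimensional space. Hence $G_*=\widetilde G+QW$, where $Q$ is a constant isometry from some $\mathbb C^n$ onto that space and $W$ is affine in $z$. The number $n$ is bounded in terms of the ranks of the $E_j$. Define

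$$
\Delta=\det(I+W\widetilde G^{-1}Q),\qquad
\Phi=\Delta\widetilde G^{-1}-\widetilde G^{-1}Q\operatorname{adj}(I+W\widetilde G^{-1}Q)W\widetilde G^{-1}.
$$

Both functions are bounded and holomorphic on $U$. By the Woodbury formula, $\Phi=\Delta G_*^{-1}$ wherever $G_*$ is invertible, in particular near $a$ and at $b$. Moreover, $1/\Delta(b)=\det(I-W(b)J_*^{-1}Q)$ is bounded in terms of the data.

Next, we approximate evaluation at $b$. By (2.2), this functional has norm at most $\varrho^k$ on the subspace of $H^\infty(U)$ consisting of functions that vanish to order $k$ at $a$. Extend it from this subspace to $H^\infty(U)$ with the same norm, and subtract the extension from evaluation at $b$. The difference $\Lambda$ annihilates the subspace. It is therefore a linear combination of the Taylor coefficients at $a$ of degree less than $k$, and

$$
|h(b)-\Lambda h|\le\varrho^k\sup_U|h|,\qquad \|\Lambda\|\le2. \tag{3.3}
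$$

Put $c_\alpha=\Lambda\bigl((z-a)^\alpha\Delta\bigr)/\Delta(b)$. Then $|c_\alpha|\le C(\operatorname{diam}U)^{|\alpha|}$ and $\Lambda\Phi=\Delta(b)\sum c_\alpha D_{\alpha,*}$. Applying (3.3) to the scalar functions $y^H\Phi(z)y'$ gives

$$
\Bigl\|J_*^{-1}-\sum_{|\alpha|<k}c_\alpha D_{\alpha,*}\Bigr\|\le C\varrho^k .
$$

It remains to pass from $(v,\lambda)$ to $(x,\mu)$. On a polydisc of fixed small radius $\eta'$ about $a$, the inverse $G^{-1}$ is uniformly bounded and $\|G^{-1}-G_*^{-1}\|\le C\|e\|$. Cauchy's estimates give

$$
\|D_\alpha\|\le C(\eta')^{-|\alpha|},\qquad \|D_\alpha-D_{\alpha,*}\|\le C(\eta')^{-|\alpha|}\|e\|.
$$

Since $\|J-J_*\|\le C\|e\|$ and there are at most $(m+1)^k$ indices, the assertion follows.

For the sequential variant, repeat the argument with $\Delta\circ\varphi_\lambda$ and $\Phi\circ\varphi_\lambda$, and with $(\mathbb D,0,\rho)$ in place of $(U,a,b)$. The Schwarz lemma replaces (2.2), and the last step uses $\sup_{\mathbb D}\|\varphi_\mu-\varphi_\lambda\|\le C\|e\|$. □

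**Theorem 3.3.** [Total work of Algorithm 3.1] *Consider a problem in $\mathcal P(K)$. For the sequential variant, assume that $\varphi_\lambda(\mathbb D)\subset K$. If the initial pair is sufficiently accurate, then for every $\varepsilon\in(0,r_0)$, Algorithm 3.1 reaches $\|F\|\le\varepsilon$, and hence $\|e\|\le C\varepsilon$, within*

$$
\frac{\log(1/\varepsilon)}{\log(1/\varrho)}+C\sqrt{\log(1/\varepsilon)}
$$

*steps. Here $\varrho=\gamma(a,b)$ for the parallel variant and $\varrho=\rho$ for the sequential variant. The constant $C$ and the required initial accuracy depend on the problem only through its data.*

*Proof.* Choose a ball about $(v,\lambda)$ on which Lemma 3.2 applies, $J$ is Lipschitz, $J^{-1}$ is bounded, and $\|F\|$ is comparable to $\|e\|$. Suppose that iterate $i$ lies in this ball and that $r_i$ is small.

Since $\|F+Jd\|\le r_i$, we have $\|d\|\le Cr_i$, so the next iterate also lies in the ball. The vector $\sum c_\alpha d_\alpha$ competes in Step 3. Lemma 3.2 and Taylor's theorem therefore give

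$$
r_{i+1}\le C(\varrho^{k_i}+\Gamma^{k_i}r_i)\,r_i .
$$

We have $r_i\le\exp(-(k_i-1)^2)$, and $k_i$ is large when $r_i$ is small. Thus, for some $C_1\ge1$,

$$
r_{i+1}\le C_1\varrho^{k_i}r_i\le\varrho^{k_i/2}r_i. \tag{3.4}
$$

By induction, (3.4) holds at every iteration if $r_0$ is small enough.

Put $t_i=\log(1/r_i)\ge1$ and $\tau=\log(1/\varrho)$. By (3.4), $t_{i+1}\ge t_i+\frac\tau2\sqrt{t_i}$, so $\sqrt{t_i}$ increases by at least a fixed positive amount per iteration. If $i_0$ is the last index with $r_{i_0}>\varepsilon$, it follows that $i_0\le C\sqrt{\log(1/\varepsilon)}$. The first inequality in (3.4) gives

$$
\tau\sum_{i<i_0}k_i\le\log(1/\varepsilon)+i_0\log C_1 .
$$

Adding $k_{i_0}\le\sqrt{\log(1/\varepsilon)}+1$ completes the count. □

**Remark 3.4.** The parallel variant does not use $K$, so its bound holds for all admissible sets $K$ at once. For the sequential variant and any $\rho\in(\ell(a,b),1)$, there is a disc with $\varphi(0)=a$ and $\varphi(\rho)=b$ whose image is relatively compact in $\Omega$. This one disc satisfies the hypothesis of Theorem 3.3 for all eigenvalues near $\lambda$. Thus $\lambda$ need not be known exactly. Neither variant requires $a$ to be close to $b$.

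## 4. Lower bounds

In this section, we show that no admissible method is faster than the Green function allows. We first represent this function by the spectral radius of a rational matrix, and then turn that matrix into an eigenvalue problem.

### 4.1. Matrix roots of extremal functions

We use three standard facts.

- A rationally convex compact set has arbitrarily small pseudoconvex open neighborhoods, namely rational polyhedra [23].
- A function holomorphic near such a set is a uniform limit on it of rational functions whose denominators have no zero there (the Oka–Weil theorem [23]).
- Let $U$ be a bounded pseudoconvex domain, and let $\psi$ be plurisubharmonic on $U$ with $\psi(c')>-\infty$. Then there is a holomorphic $h$ on $U$ with $h(c')=e^{\psi(c')}$ and $\int_U|h|^2e^{-2\psi}\le C_U$, where $C_U$ depends only on $U$ (the Ohsawa–Takegoshi theorem [21], as used in [4]).

The following lemma is a variant of results in [4, 20].

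**Lemma 4.1.** *Let $K$ be rationally convex, let $c\ne c'$ lie in $\Omega$, and let $0<\rho<\gamma(c,c')$. Then there are $N\ge2$ and polynomials $p,q$ such that $q\ne0$ and $|p/q|<1$ on $K$, $p$ vanishes to order at least $N$ at $c$, and $|p(c')/q(c')|>\rho^N$.*

*Proof.* Choose a bounded domain $U\supset K$ with $g_U(c,c')>\log\rho$. Shrinking $U$ preserves this inequality, so we may take $U$ pseudoconvex. Apply the third fact with $\psi=n\,g_U(c,\cdot)$ to obtain $h_n$.

Since $\psi\le0$, the mean value inequality gives $\max_K|h_n|\le C$, with $C$ independent of $n$. Since $|h_n|^2\|z-c\|^{-2n}$ is integrable near $c$, the function $h_n$ vanishes there to order at least $N=n-m+1$. For large $n$ we have $|h_n(c')|/(2C)>\rho^N$. Fix such an $n$.

Approximate $h_n/(2C)$ uniformly on $K$ by rational functions. Their Taylor polynomials of degree less than $N$ at the interior point $c$ tend to zero. Subtracting this polynomial from a sufficiently close approximant gives $p/q$. □

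The next lemma replaces a scalar zero of order $N$ by a zero of an entire matrix. The construction of the matrix root comes from the theory of generalized Clifford algebras; see [1].

**Lemma 4.2.** *Under the assumptions of Lemma 4.1, there are an $r\times r$ polynomial matrix $P$ and a polynomial $q$, with $q\ne0$ on $K$ and $q(b)=1$, such that $R=P/q$ satisfies*

$$
R(c)=0,\qquad R(z)^N=h(z)I,\qquad \max_K|h|<1,\qquad |h(c')|^{1/N}>\rho \tag{4.1}
$$

*for some $N\ge2$ and some scalar rational function $h$.*

*Proof.* Take $p,q,N$ from Lemma 4.1, scaled so that $q(b)=1$, and put $h=p/q$. It suffices to find $P$ with $P(c)=0$ and $P^N=pq^{N-1}I$.

Expanding about $c$ shows that $pq^{N-1}$ is a finite sum of products $l_1\cdots l_N$ of polynomials vanishing at $c$. For one such product, the $N\times N$ cyclic shift with weights $l_1,\dots,l_N$ is a suitable root.

Now suppose that $P_1^N=p_1I$ and $P_2^N=p_2I$, with $P_1(c)=0$ and $P_2(c)=0$. Let $\omega$ be a primitive $N$th root of unity, $\Pi$ the $N\times N$ cyclic shift, and $\Theta=\operatorname{diag}(1,\omega,\dots,\omega^{N-1})$, so that $\Theta\Pi=\omega\Pi\Theta$. The matrices

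$$
X=P_1\otimes I\otimes\Pi,\qquad Y=I\otimes P_2\otimes\Theta
$$

satisfy $YX=\omega XY$. The mixed terms of $(X+Y)^N$ have Gaussian binomial coefficients, which vanish at $\omega$. Hence $(X+Y)^N=(p_1+p_2)I$, and $X+Y$ vanishes at $c$. Induction on the number of products finishes the proof. □

### 4.2. A hard eigenvalue problem

Translate coordinates so that $a=0$ and $M=A_0$. This does not change the set of vectors (2.1). Let $R=P/q$ be given by Lemma 4.2, with $(c,c')$ equal to either $(0,b)$ or $(b,0)$. Write

$$
P(z)=\sum_{|\beta|\le D}P_\beta z^\beta,\qquad q(z)=\sum_{|\beta|\le D}q_\beta z^\beta .
$$

For each $\beta\ne0$, choose an index $j(\beta)$ with $\beta_{j(\beta)}>0$, and put $\beta^-=\beta-e_{j(\beta)}$. Choose a linear form $\theta$ with $\theta(b)=1$ and $\theta(f'(\lambda))\ne0$.

Let $\mathcal X$ be the space of square summable sequences $(X_t)_{t\ge0}$ of $r\times r$ matrices, with the Frobenius norm. Matrices act on it termwise by left multiplication. Let $S$ be the right shift and $\iota=(I,0,0,\dots)$. Let $H$ consist of the vectors $y=(\nu,(x_\beta)_{|\beta|\le D})$ with $\nu\in\mathbb C$ and $x_\beta\in\mathcal X$. Define the affine pencil

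$$
L(z)y=\begin{bmatrix}
(1-\theta(z))\,\nu\\[2pt]
\sum_\beta(q_\beta I-SP_\beta)x_\beta-\nu\iota\\[2pt]
\bigl(x_\beta-z_{j(\beta)}x_{\beta^-}\bigr)_{\beta\ne0}
\end{bmatrix},\qquad u=(1,0). \tag{4.2}
$$

*The problem belongs to $\mathcal P(K)$.* The pencil is block lower triangular with respect to $\nu$ and $(x_\beta)$. Eliminating the $x_\beta$ with $\beta\ne0$ reduces its second diagonal block to $q(z)(I-SR(z))$. This is invertible on $K$, because $(SR(z))^N=h(z)S^N$ has norm less than one. Thus $M$ is invertible, and replacing $1-\theta(z)$ by $1$ verifies condition 3.

For $z\in\Omega$, define

$$
v(z)=\bigl(1,(z^\beta x(z))_\beta\bigr),\qquad x(z)=q(z)^{-1}\bigl(R(z)^t\bigr)_{t\ge0}.
$$

This function is holomorphic, and $L(z)v(z)=(1-\theta(z))u$. Hence $v=v(b)$ is a normalized eigenvector, and its $x_0$-component is $(R(b)^t)_{t\ge0}$.

In a linear system with matrix $J_*$, the first row determines the eigenvalue correction, because $\theta(f'(\lambda))\neq0$. The normalization row determines $\nu$, and the invertible second block determines the rest. So $\lambda$ is simple.

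*The vectors generated by a method.* Start any method from $y_0=M^{-1}u$. Let $y_1,\dots,y_{n-1}$ be the vectors added in the first $k$ steps, in order. Dropping the term $w_0$ from (2.1) and changing the sign does not alter the spaces. We may therefore write

$$
A_0y_i+\sum_{j=1}^mA_j\sum_{l<i}(Z_j)_{il}\,y_l=\delta_{i0}\,u,\qquad 0\le i<n, \tag{4.3}
$$

with strictly lower triangular $n\times n$ matrices $Z_j$. These matrices need not commute. An entry $(Z_j)_{il}$ can be nonzero only if $y_l$ was available before the step that produced $y_i$. Consequently:

- every product of $k+1$ of the matrices $Z_j$ is zero;
- for a sequential method, $n=k+1$.

Define ordered products by $Z^0=I$ and $Z^\beta=Z_{j(\beta)}Z^{\beta^-}$, and put

$$
\mathbf q=\sum_\beta q_\beta Z^\beta\otimes I,\qquad
\mathbf P=\sum_\beta Z^\beta\otimes P_\beta,\qquad \mathbf R=\mathbf q^{-1}\mathbf P .
$$

The matrix $\mathbf R$ is block lower triangular, with $n$ diagonal blocks equal to $R(0)$.

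Stack the $t$th terms of the $x_0$-components of $y_0,\dots,y_{n-1}$ into an $nr\times r$ matrix $\mathbf X_t$. By (4.3) and the last rows of (4.2), the corresponding stack of $x_\beta$-components is $(Z^\beta\otimes I)\mathbf X_t$. The middle row then gives $\mathbf q\mathbf X_t=\mathbf P\mathbf X_{t-1}$ for $t\ge1$. Thus the $x_0$-component of any $y=\sum_i\eta_iy_i\in V_k$ is

$$
X_t=\mathbf C\,\mathbf R^t\,\mathbf X_0\quad(t\ge0),\qquad \mathbf C=\eta^T\otimes I. \tag{4.4}
$$

*Pole at the factorized point.* Let $(c,c')=(0,b)$, so that $P(0)=0$. Every term of $\mathbf P$ then contains a factor $Z_j$, and $\mathbf q^{-1}$ is a polynomial in the $Z_j$. Hence $\mathbf R^{k+1}=0$ and $X_{k+1}=0$. By (4.1), the spectral radius of $R(b)$ exceeds $\rho$. For every parallel method and every $y\in V_k$, we obtain

$$
\|v-y\|\ge\|R(b)^{k+1}\|_F\ge\rho^{k+1}. \tag{4.5}
$$

*Pole at the eigenvalue.* Let $(c,c')=(b,0)$, so that $R(b)=0$ and the $x_0$-component of $v$ is $\iota$. By (4.1), all $nr$ eigenvalues of $\mathbf R$ have modulus $|h(0)|^{1/N}\in(\rho,1)$. The generating function of (4.4) is

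$$
X(\zeta)=\sum_{t\ge0}X_t\zeta^t=\mathbf C(I-\zeta\mathbf R)^{-1}\mathbf X_0,
$$

and it satisfies

$$
\det(I-X(\zeta))=\frac{\det(I-\mathbf X_0\mathbf C-\zeta\mathbf R)}{\det(I-\zeta\mathbf R)} .
$$

Write $\langle\cdot\rangle$ for the mean over $|\zeta|=1$. The denominator equals $1$ at $\zeta=0$ and has no zero in $\overline{\mathbb D}$, so the mean of its log modulus is zero. The numerator is a polynomial with leading coefficient $\pm\det\mathbf R$. Jensen's formula therefore gives

$$
\bigl\langle\log|\det(I-X)|\bigr\rangle\ge\log|\det\mathbf R|\ge nr\log\rho .
$$

Now use Parseval's identity, the concavity of the logarithm, and $|\det(I-X)|\le\|I-X\|_F^r$:

$$
\|v-y\|\ge\bigl\langle\|I-X\|_F^2\bigr\rangle^{1/2}
\ge\exp\Bigl\langle\tfrac1r\log|\det(I-X)|\Bigr\rangle\ge\rho^{\,n}. \tag{4.6}
$$

For a sequential method, the right-hand side is $\rho^{k+1}$.

*Accurate starting vectors.* Let $\mathcal V$ be the span of all vectors obtained by applying finite products of the operators $M^{-1}A_j$ to $y_0$. Near $0$ we have

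$$
v(z)=(1-\theta(z))\Bigl(I+\sum_jz_jM^{-1}A_j\Bigr)^{-1}y_0,
$$

so the Taylor coefficients of $v(z)$ lie in $\mathcal V$. By the identity theorem, the projection of $v(z)$ onto $\mathcal V^\perp$ vanishes throughout $\Omega$. Hence $v\in\overline{\mathcal V}$.

We can thus choose $x^{(0)}\in\mathcal V$ as close to $v$ as we wish. This vector is reached from $y_0$ in some number $k_0$ of sequential steps. Any $k$ steps from $x^{(0)}$ are then part of a run of $k_0+k$ steps of the same kind from $y_0$, to which (4.5) or (4.6) applies. We have proved the following theorem.

**Theorem 4.3.** [Lower bounds] *Let $K$ be rationally convex.*

1. *If $0<\rho<\gamma(a,b)$, there is a problem in $\mathcal P(K)$ with starting vectors $x^{(0)}$ arbitrarily close to $v$, such that every parallel method satisfies*
$$\operatorname{dist}(v,V_k)\ge c_0\rho^k\qquad\text{for all }k\ge0.$$
*The constant $c_0>0$ depends on $x^{(0)}$ but not on the method.*
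2. *If $0<\rho<\gamma(b,a)$, the same statement holds for sequential methods.*

These bounds do not rely on infinite dimension. Truncating the sequences in (4.2) gives matrix problems with common data. By triangularity, their eigenvectors and search spaces are truncations of those above. For fixed $k$, inequality (4.5) needs only $k+2$ terms. In (4.6), the entries of $I-X$ lie in a fixed finite-dimensional space of rational functions, so a long enough truncation retains at least half of the norm. Thus, for any prescribed number of steps, both bounds hold for sufficiently large matrices with $c_0$ halved.

### 4.3. The optimal factors

We now combine the upper and lower bounds.

**Theorem 4.4.** [Optimal convergence factors] *Let $K$ be rationally convex. For the class $\mathcal P(K)$ and the methods of Section 2.2,*

$$
\rho_{\rm par}=\gamma(a,b),\qquad
\max\{\gamma(a,b),\gamma(b,a)\}\le\rho_{\rm seq}\le\ell(a,b).
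$$

*The parallel variant of Algorithm 3.1 attains $\rho_{\rm par}$. Moreover:*

1. *if $\Omega$ is convex, then $\rho_{\rm seq}=\rho_{\rm par}=\ell(a,b)$;*
2. *if $m=1$, then $\rho_{\rm seq}=\rho_{\rm par}=\gamma(a,b)$.*

*Proof.* The upper bounds follow from Theorem 3.3 and Remark 3.4. On a problem from Theorem 4.3, an error of at most $\varepsilon$ requires $k\ge\log(c_0/\varepsilon)/\log(1/\rho)$ steps. Letting $\rho$ increase to $\gamma(a,b)$ or $\gamma(b,a)$ gives the lower bounds.

Let $\Omega$ be convex, and let $h:\Omega\to\mathbb D$ be holomorphic with $h(a)=0$. For $0<t<1$, the function $h(a+t(z-a))$ is holomorphic and bounded by one on a bounded domain containing $K$. By (2.2), $|h(a+t(b-a))|\le\gamma(a,b)$. Letting $t\to1$ and applying Theorem 2.2 gives $\ell(a,b)\le\gamma(a,b)$, which proves assertion 1.

For $m=1$, recursion (3.1) has one coefficient of each degree, so the parallel variant is sequential. This proves assertion 2. □

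**Remark 4.5.** Since $\gamma(a,b)\ge\|a-b\|/\operatorname{diam}K$ and $f'(\lambda)\ne0$, no admissible method has a worst-case factor $o(|\sigma-\lambda|)$ as $\sigma\to\lambda$ with $K$ fixed. The order of the estimate for residual inverse iteration in [19, 24] is therefore optimal on $\mathcal P(K)$.

## 5. Examples

In this section, we evaluate the bounds analytically for quadratic problems, where $f(\mu)=(\mu,\mu^2)$. Each example shows an effect that is absent for linear problems. Throughout, $R_0>1$ is a sufficiently large radius.

### 5.1. A convex set on which polynomial inner solvers are exponentially slower

Let $\sigma=0$ and $\lambda=1$, so that $a=(0,0)$ and $b=(1,1)$. For small $\delta>0$, let

$$
\Omega=\{z:\ |z_1|,|z_2|<R_0,\ \operatorname{Im}z_1>-\delta,\ \operatorname{Im}z_2<\delta\}.
$$

Each of the two half-planes is the image of $\mathbb D$ under a Möbius map taking $0$ to $0$ and $(1+4\delta^2)^{-1/2}$ to $1$. Restricting these maps to a slightly smaller disc makes them bounded, and gives a disc in $\Omega$ with $\rho=(1+3\delta^2)^{-1/2}$. The sequential variant of Algorithm 3.1 thus needs asymptotically $\mathcal O(\delta^{-2})$ solves per digit.

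Compare this with an inner solver, such as GMRES, based on polynomials in $M^{-1}T(\lambda)$. Let $w$ run through a countable dense subset of the boundary of the rectangle $|\operatorname{Re}w|\le2R_0$, $|\operatorname{Im}w|\le2\delta$. To any problem in $\mathcal P(K)$, add a diagonal direct summand with entries $z_1-w$ for $w$ on the bottom side and $z_2-w$ otherwise. The enlarged problem is still in $\mathcal P(K)$. On the new summand, $M^{-1}T(\lambda)=\operatorname{diag}(1-1/w)$.

Let $p$ be a polynomial of degree at most $k$ with $p(0)=1$. The function $p(1-1/w)\tanh^k(\pi w/8\delta)$ is holomorphic on the rectangle, where $|\tanh(\pi w/8\delta)|\le1$. The maximum principle, applied at $w=1$, gives

$$
\bigl\|p(\operatorname{diag}(1-1/w))\bigr\|\ge\tanh^k\!\Bigl(\frac{\pi}{8\delta}\Bigr)\ge\bigl(1-2e^{-\pi/(4\delta)}\bigr)^k .
$$

A residual polynomial therefore needs degree of order at least $e^{\pi/(4\delta)}$ to reduce this norm by one digit.

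### 5.2. A nonconvex set on which simultaneous solves help

Let $\sigma=1$ and $\lambda=0$, so that $a=(1,1)$ and $b=(0,0)$. Fix $t\in(0,1)$ and an integer $s\ge2$. Put $h(z)=t^sz_1z_2^{s-1}$ and

$$
\Omega=\{z:\ |z_1|,|z_2|<R_0,\ |h(z)|<1\}.
$$

Its closure is a polynomial polyhedron. Monomial domains of this kind are standard examples of the asymmetry of Green functions [14].

**Proposition 5.1.** *For sufficiently large $R_0$, we have $\rho_{\rm seq}=t$ and $\rho_{\rm par}=t^s$.*

*Proof.* The polynomial $h$ vanishes to order $s$ at $b$, and $h(a)=t^s$. Applying (2.2) on shrinking neighborhoods of $K$ gives $\gamma(b,a)\ge t$. The disc $\zeta\mapsto(\zeta/t)(1,1)$ gives $\ell(a,b)\le t$. By Theorem 4.4, $\rho_{\rm seq}=t$.

In the same way, the function $(h-t^s)/(1-t^sh)$ gives $\gamma(a,b)\ge t^s$. For the reverse inequality, let $\omega$ be a primitive $s$th root of unity. Choose a polynomial $\chi$ with $e^{\chi(t\omega^l)}=\omega^{-l}$ for $0\le l<s$, and define

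$$
\psi(\zeta)=\frac\zeta t\bigl(e^{-(s-1)\chi(\zeta)},\,e^{\chi(\zeta)}\bigr).
$$

Since $h(\psi(\zeta))=\zeta^s$, this disc lies in $\Omega$ for large $R_0$. It satisfies $\psi(0)=b$ and $\psi(t\omega^l)=a$ for all $l$. Hence $g_\Omega(a,\psi(\cdot))$ is a nonpositive subharmonic function on $\mathbb D$, with logarithmic poles at $s$ points of modulus $t$. Its value at $0$ is at most $s\log t$, so $\gamma(a,b)\le t^s$. □

On this class, the best sequential method takes asymptotically $s$ times as many steps as the best parallel method, and $s$ is arbitrary. By Theorem 4.4, there is no such gap for linear problems or for convex sets.

## 6. Conclusions

We have studied the number of solves with one factorization that a simple eigenpair of a split-form NEP requires, when the coefficient pencil is invertible up to finite rank on a rationally convex set. Among methods that expand a search space by preconditioned products, the optimal factor per round is given by the pluricomplex Green function, and a parameter-free inexact Newton method attains it. The factor per solve is also bounded below by the Green function with its arguments exchanged, and it equals the Lempert function on convex sets. Its exact value on general nonconvex sets remains open. The analysis assumes exact arithmetic; a stable implementation of Algorithm 3.1 is not addressed here.

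## References

[1] J. Backelin and J. Herzog, *On Ulrich-modules over hypersurface rings*, in Commutative Algebra, MSRI Publications, Vol. 15, Springer, New York, 1989, pp. 63–68.

[2] E. Bedford and J.-P. Demailly, *Two counterexamples concerning the pluri-complex Green function in $\mathbb C^n$*, Indiana University Mathematics Journal, Vol. 37 (1988), pp. 865–867.

[3] A. Chkifa, A. Cohen, R. DeVore and C. Schwab, *Sparse adaptive Taylor approximation algorithms for parametric and stochastic elliptic PDEs*, ESAIM: Mathematical Modelling and Numerical Analysis, Vol. 47 (2013), pp. 253–280.

[4] J.-P. Demailly, *Regularization of closed positive currents and intersection theory*, Journal of Algebraic Geometry, Vol. 1 (1992), pp. 361–409.

[5] M. Dereziński, E. N. Epperly and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[6] T. A. Driscoll, K.-C. Toh and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Review, Vol. 40 (1998), pp. 547–578.

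[7] C. Effenberger and D. Kressner, *On the residual inverse iteration for nonlinear eigenvalue problems admitting a Rayleigh functional*, MATHICSE Technical Report 03.2014, EPFL, 2014.

[8] D. J. Eyre and G. W. Milton, *A fast numerical scheme for computing the response of composites using grid refinement*, European Physical Journal Applied Physics, Vol. 6 (1999), pp. 41–47.

[9] S. Güttel and F. Tisseur, *The nonlinear eigenvalue problem*, Acta Numerica, Vol. 26 (2017), pp. 1–94.

[10] E. Jarlebring and S. Correnty, *Infinite GMRES for parameterized linear systems*, arXiv:2102.04082, 2021.

[11] E. Jarlebring, A. Koskela and G. Mele, *Disguised and new quasi-Newton methods for nonlinear eigenvalue problems*, arXiv:1702.08492, 2017.

[12] E. Jarlebring and W. Michiels, *Analyzing the convergence factor of residual inverse iteration*, BIT Numerical Mathematics, Vol. 51 (2011), pp. 937–957.

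[13] E. Jarlebring, W. Michiels and K. Meerbergen, *A linear eigenvalue algorithm for the nonlinear eigenvalue problem*, Numerische Mathematik, Vol. 122 (2012), pp. 169–195.

[14] M. Jarnicki and P. Pflug, *Invariant Distances and Metrics in Complex Analysis*, 2nd ed., De Gruyter, Berlin, 2013.

[15] D. Kressner, Y. Liu, J. E. Roman, M. Shao and N. Shao, *Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems*, arXiv:2606.13357, 2026.

[16] L. Lempert, *Holomorphic retracts and intrinsic metrics in convex domains*, Analysis Mathematica, Vol. 8 (1982), pp. 257–261.

[17] H. Moulinec, P. Suquet and G. W. Milton, *Convergence of iterative methods based on Neumann series for composite materials: theory and practice*, arXiv:1711.05880, 2017.

[18] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, Journal of Complexity, Vol. 8 (1992), pp. 153–175.

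[19] A. Neumaier, *Residual inverse iteration for the nonlinear eigenvalue problem*, SIAM Journal on Numerical Analysis, Vol. 22 (1985), pp. 914–923.

[20] S. Nivoche, *The pluricomplex Green function, capacitative notions, and approximation problems in $\mathbb C^n$*, Indiana University Mathematics Journal, Vol. 44 (1995), pp. 489–510.

[21] T. Ohsawa and K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Mathematische Zeitschrift, Vol. 195 (1987), pp. 197–204.

[22] N. Shao and Y. Nakatsukasa, *Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent*, arXiv:2607.10377, 2026.

[23] E. L. Stout, *Polynomial Convexity*, Birkhäuser, Boston, 2007.

[24] D. B. Szyld and F. Xue, *Local convergence analysis of several inexact Newton-type algorithms for general nonlinear eigenvalue problems*, Report 11-08-09, Department of Mathematics, Temple University, 2011.

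[25] H. Voss, *An Arnoldi method for nonlinear eigenvalue problems*, BIT Numerical Mathematics, Vol. 44 (2004), pp. 387–401.
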